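\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\poly}{\mathrm{poly}}

\title{Without a Common Clock, Order-optimal Bandit Learners Can Incur\\ Regret Exponential in the Size of a Structured Matching Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit learning in matching markets where each agent sees only the outcome of its own requests. Maheshwari, Mazumdar and Sastry gave a coordination-free algorithm with logarithmic regret in $\alpha$-reducible markets. Their constant can be exponential in the number $N$ of agents, which they attributed to the analysis. We show that the exponential is real, and that it is not specific to their algorithm. Suppose that agents enter at different times, have noisy clocks, and may be unacceptable to some firms. Let them all run any one algorithm, with private randomness, that spends at most $\kappa\log T$ of its first $T$ steps per firm on exploration when it is alone. Then in some serial dictatorship with constant gaps, the expected regret of an agent reaches $e^{\Omega(N/\kappa)}\log T$ at some horizon $T$, provided $1\le\kappa\le c\sqrt{N/\log N}$. The exponent is tight when a lower bound on the gap is known. In the same markets, synchronized agents achieve polynomial regret constants with $\kappa=O(1)$. We also prove that the algorithm of Maheshwari, Mazumdar and Sastry needs a constant $e^{\Omega(N)}$ in their original synchronous model, in markets with $O(N^2)$ firms and gaps $\Omega(1/N)$.
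\end{abstract}

\section{Introduction}

A learning algorithm on an online platform rarely works alone. It competes with other learners, which joined at other times and which update at their own pace. One would like to give each user an algorithm that is efficient in isolation, and to have the whole system remain efficient without a shared schedule.

Two-sided matching markets are a standard setting for this problem. In each round every agent requests a firm, and each firm accepts the applicant it likes best. Agents learn their utilities from noisy rewards. Their goal is to reach a \emph{stable matching}, as deferred acceptance does when preferences are known \cite{GS}. Several algorithms have regret that is logarithmic in the horizon and polynomial in the size of the market. They typically rely on a platform, on public outcomes, or on synchronized phases \cite{LMJ,SBS,BSS,ZWF,KL}.

Maheshwari, Mazumdar and Sastry \cite{MMS} removed all three. Their algorithm, UCB-DMA, uses only the agent's own history and has logarithmic regret in $\alpha$-reducible markets. However, the constant in their bound can grow exponentially with the number of agents. They regarded this as a by-product of their proof, and left its removal open. An exponential constant appears again in the later analysis of exponential weights \cite{ES}. This leads to the question:

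\begin{quote}
\textbf{Can a learner that is efficient on its own avoid an exponential cost of competition without coordinating with the other learners?}
\end{quote}

\paragraph{Contributions.}
We show that it cannot when entry is staggered, clocks are noisy and firms may find some agents unacceptable. Let $N$ be the number of agents. Say that an algorithm has \emph{exploration rate} $\kappa$ if, when it is alone with $d$ firms and constant gaps, it spends at most $\kappa d\log n$ of its first $n$ steps away from the best firm that accepts it. Order-optimal bandit algorithms have $\kappa=O(1)$.
\begin{enumerate}[leftmargin=*]
\item We prove a lower bound for every algorithm with exploration rate $1\le\kappa\le c\sqrt{N/\log N}$, run by all agents with private randomness. In the setting above there is a serial dictatorship in which the ratio of regret to $\log T$ reaches $e^{\Omega(N/\kappa)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The algorithm may know $N$ and may try to signal through collisions. Utilities are fixed, nobody leaves, and all agents enter within $\poly(N)$ rounds. Polylogarithmic exploration still leaves a superpolynomial cost.
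\item We prove that UCB-DMA needs a constant $e^{\Omega(N)}$ in the exact model of \cite{MMS}, where all agents start together and are acceptable to all firms (Theorem~\ref{thm:dma}). So no better analysis can remove the exponential from their theorem.
\item We give two upper bounds, both assuming a known lower bound on the gap. A coordination-free algorithm attains the exponent $O(N/\kappa)$ in every $\alpha$-reducible market (Theorem~\ref{thm:upper}). Synchronized agents attain polynomial constants with $\kappa=O(1)$ on a class that contains our hard markets (Proposition~\ref{prop:sync}). Among order-optimal learners, synchronization is therefore worth an exponential factor.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} defines the model. Section~\ref{sec:alg} describes the algorithms that we analyze. Section~\ref{sec:bounds} states the results and outlines the main proof, and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

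\section{Related works}\label{sec:related}

Stable regret was introduced in \cite{LMJ}. Decentralized algorithms were then developed using public outcomes \cite{LRMJ,KL}, or phases and deliberate collisions \cite{SBS,BSS,ZWF}. Algorithms that use neither appear in \cite{MMS,ES,SFM}. The standard lower bound, $\Omega(N\log T/\Delta^2)$ for serial dictatorships \cite{SBS}, is polynomial in $N$. Lower bounds for coordination-free learning are raised as an open problem in \cite{MWXBH}, for unstructured markets with interviews.

Exponential lower bounds are known for particular dynamics. Random better and best responses can be exponentially slow in general matching markets \cite{AGMRV}. Dual averaging can be exponentially slow in games that are solvable by iterated dominance \cite{WXY}. Theorem~\ref{thm:dma} is a result of this kind. Theorem~\ref{thm:main} is different, since it restricts only the performance of the algorithm in isolation. To our knowledge, it is the first superpolynomial lower bound for matching bandits that assumes nothing about the update rule.

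The closest work is that of Chen, Gao and Zhang \cite{CGZ}, who study arrivals and departures with exact local clocks. They prove a trade-off between the cost of probing and the time needed to detect one departure. They also give a protocol with polynomial cost. Its agents sweep the firms until every firm accepts them, so it does not meet our single-agent requirement.

We use three known ideas. A learner with low regret is slow to detect a change \cite{GM,CGZ}. A learner with logarithmic regret stays on a wrong arm for a long time with polynomially small probability \cite{FG}. A vacancy travels through a matching market along a chain \cite{BRR}. Our contribution is to show that the delays multiply along such a chain, and that the agents cannot prevent this by signalling.

\section{Setting}\label{sec:setting}

There are $N$ agents and a set of firms with publicly known names. Each agent knows its \emph{menu} of $d\ge2$ firms that it may request. Agent $a$ has unknown, distinct utilities $u_a(f)\in[0,1]$. Each firm strictly ranks a set of \emph{acceptable} agents, and the agents know neither the set nor the ranking. In each round a firm accepts its best acceptable applicant and rejects the others. An accepted agent observes $u_a(f)$ plus independent, centered, $1$-sub-Gaussian noise. A rejected agent observes only the rejection.

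Agent $a$ enters in round $s_a$, and we write $t_*=\max_a s_a$. It then acts in \emph{steps}, each lasting one or two rounds. It requests one firm throughout a step and observes the outcome of the first round of the step. It does not observe $s_a$ or the lengths of its steps. These lengths are independent of the agents' coins and of the noise. Clocks are \emph{noisy} if the lengths are independent and uniform on $\{1,2\}$. The market is \emph{synchronous} if every $s_a$ and every length equals $1$. All agents run the same algorithm with independent coins.

The model of \cite{MMS} is the synchronous case in which there are at least $N$ firms, every menu contains all firms, and every agent is acceptable to every firm.

\subsection{Preliminaries on matching markets}

A pair $(a,f)$ is \emph{admissible} if $f$ is on the menu of $a$ and $a$ is acceptable to $f$. A sub-market consists of a subset of the agents and a subset of the firms. An admissible pair is a \emph{fixed pair} of a sub-market if each of its members is the other's favorite admissible partner there.

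\begin{definition}[$\alpha$-reducibility, cf.\ \cite{Clark,MMS}]
A market is $\alpha$-reducible if every sub-market that has an admissible pair has a fixed pair.
\end{definition}

An example is a \emph{serial dictatorship}, where all firms rank their acceptable agents by one common order.

Repeatedly remove all fixed pairs from an $\alpha$-reducible market. This sorts the matched agents into \emph{levels} $1,\dots,H$, with $H\le N$, and produces the unique stable matching $a\mapsto f_a^*$. The construction gives two properties for each matched agent $a$.
\begin{itemize}[leftmargin=32pt]
\item[\textbf{(P1)}] An agent that is admissible for $f_a^*$ and outranks $a$ there belongs to an earlier level, and prefers its own partner to $f_a^*$.
\item[\textbf{(P2)}] An admissible firm that $a$ prefers to $f_a^*$ is the partner of an agent of an earlier level, and ranks that agent above $a$.
\end{itemize}
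The market has \emph{gap} $\Delta\in(0,1]$ if $u_a(f_a^*)-u_a(f)\ge\Delta$ for every matched $a$ and every admissible $f$ that $a$ likes less than $f_a^*$. Let $f_a(t)$ be the request of $a$ in round $t$, and let $Y_a(t)$ indicate its acceptance. The stable regret is
\[
R_a(T)=\sum_{t=s_a}^T\big(u_a(f_a^*)-Y_a(t)\,u_a(f_a(t))\big),
\]
where $u_a(f_a^*)=0$ if $a$ is unmatched.

\subsection{Efficiency in isolation}

In a \emph{solitary environment} there is one agent. Some firms on its menu are \emph{open} and always accept it, and the others always reject it. One open firm has utility $1/2$, all other open firms have utility at most $1/4$, and the noise is standard Gaussian.

\begin{definition}[Budget]
Let $B$ be nondecreasing. An algorithm has \emph{budget} $B$ if, in every solitary environment and for every $n\ge2$, the expected number of its first $n$ steps in which it does not request the best open firm is at most $d\,B(n)$.
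\end{definition}

Exploration rate $\kappa$ means budget $\kappa\log n$. UCB, with rejections scored as zero rewards, has budget $O(\log n)$. This order is optimal for consistent algorithms \cite{LR,LS}. A budget does not restrict what an agent does once it has seen the same firm both accept and reject it. So an agent that detects a competitor may switch to any protocol.

\begin{remark}
For $d=2$, a budget also follows from a guarantee that involves no unacceptable agents. Suppose that each agent has regret at most $C\log T$, where $C\ge1$, in all serial dictatorships with at most two agents and gap $1/4$, for all entry times. A closed firm $f$ can then be imitated by a higher-ranked incumbent whose best firm is $f$. The incumbent leaves $f$ in at most $4C\log(2S)$ of the first $2S$ rounds, in expectation. For $S=\poly(n,C)$ there is therefore a round $s\le S$ after which it stays at $f$ for $2n$ rounds with probability at least $1-1/n$. Let the second agent enter in round $s$, with utility $1/4$ for $f$ and $1/2$ for its other firm. Its regret bound gives $B(n)=O(C\log(Cn))$.
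\end{remark}

\section{Description of the Algorithms}\label{sec:alg}

Theorem~\ref{thm:main} concerns all algorithms. The other results concern the following three.

\subsection{UCB-DMA}

This is the algorithm of \cite{MMS}. Let $M_{a,f}$ count the matches of $a$ with $f$, let $\hat\mu_{a,f}$ be their mean reward, and let $M_a=\sum_fM_{a,f}$. The \emph{index} of $f$ is
\[
\hat\mu_{a,f}+\sqrt{2\log\big(1+(M_a+1)\log^2(M_a+1)\big)/M_{a,f}},
\]
or $\infty$ if $M_{a,f}=0$. In each round the agent scans the firms in decreasing order of index, with ties broken by a fixed rule. At each firm it uses a \emph{module}, which requests the firm with probability $p$ and otherwise \emph{prunes} it. The scan stops at the first request. If all firms are pruned, the agent requests the firm of highest index. We call this a \emph{fallback}.

The module is a two-action version of the method of \cite{WL,BLLW}, with a parameter $\eta\in(0,1/50]$. Its state is $(\xi,L,p)$, initially $(0,0,1/2)$. Let $x=x(\xi)\in(0,1)$ solve $1/x-1/(1-x)=\xi$. Let $\ell=1$ if the firm would reject the agent, and $\ell=-1$ otherwise. One use of the module updates
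\begin{equation}\label{eq:module}
(\xi,L)\leftarrow
\begin{cases}
\big(\xi+\frac{\eta(\ell-L)}{2p},\ \ell\big)&\text{after a request},\\[3pt]
\big(\xi+\frac{\eta L}{2(1-p)},\ 0\big)&\text{after a prune}.
\end{cases}
\end{equation}
With the new values it then sets $p=(1-\Lambda)x+\Lambda\mathbf 1\{\text{request}\}$, where $\Lambda=\frac{8\eta(1-L)}{2+8\eta(1-L)}$.

\subsection{Random Probing}

This algorithm is coordination-free. It has parameters $\gamma,\Delta\in(0,1]$. The agent divides its own steps into epochs. Epoch $k\ge1$ has $L_k=\lceil(1+\gamma)^k\rceil$ steps and sample target $m_k=\lceil16\Delta^{-2}\log(2L_k)\rceil$. The agent requests its \emph{home} firm, initially arbitrary, except when it probes. If $L_k<d(m_k+1)$, it makes no probes in epoch $k$. Otherwise it proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item Give each firm $m_k+1$ slots. All slots are disjoint and consist of $\lfloor L_k/(d(m_k+1))\rfloor$ consecutive steps.
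\item In each slot of firm $f$, \emph{probe} $f$ by requesting it at one uniformly random step. Stop probing $f$ once it has rejected two probes in this epoch. Also stop, and \emph{approve} $f$, once it has accepted at least two probes in this epoch and at least $m_k$ probes in total.
\item At the end of the epoch, move home to the approved firm whose first $m_k$ probe rewards have the highest mean. If no firm was approved, keep the current home.
\end{enumerate}

\subsection{Synchronized Restarts}

This is a variant of phased explore-then-commit \cite{BSS}, with a parameter $\Delta$. In epoch $k\ge1$ the agent first requests uniformly random firms from its menu for $q=\lceil64d/\Delta^2\rceil$ rounds. It orders the firms by their mean reward over all such exploration rounds so far, placing unsampled firms last. It then runs deferred acceptance for $2^k$ rounds: it starts at the first firm and moves to the next one, if there is one, after each rejection.

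\section{Bounds on the regret}\label{sec:bounds}

\begin{theorem}\label{thm:main}
Let $N$ exceed an absolute constant and let $d\in\{2,2N\}$. Consider any algorithm with budget $B$, and any $T\ge2N^{30}$ with $B(T)\le N/200$. There is a serial dictatorship with $N$ agents, $2N$ firms, gap $1/4$ and Gaussian noise, in which each firm has at most two acceptable agents, with the following property. If agent $j$ enters in round $1+(j-1)N^{12}$ and clocks are noisy, then
\[
\E[R_N(T)]\ \ge\ \frac{T}{32}\,e^{-B(N^{30})}.
\]
\end{theorem}

For $d=2$, every firm on an agent's menu finds that agent acceptable. For $d=2N$, every agent may request every firm.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $B(n)=\kappa\log n$ with $1\le\kappa\le\frac1{120}\sqrt{N/\log N}$. Then at $T=\lfloor e^{N/(200\kappa)}\rfloor$,
\[
\E[R_N(T)]\ge\tfrac1{64}\,e^{N/(400\kappa)} .
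\]
If instead $B(n)=O(\log^r n)$ for a fixed $r\ge1$, then $\E[R_N(T)]\ge e^{\Omega(N^{1/r})}$ at a horizon with $\log T=O(N^{1/r})$.
\end{corollary}

In both cases $\log T=O(N)$. So no bound of the form $\poly(N,t_*,\log T)$ can hold. The constants in these statements are not optimized.

For UCB-DMA, the internal randomization of the algorithm plays the role of noisy clocks, and no change to the model is needed.

\begin{theorem}\label{thm:dma}
For each $\eta\in(0,1/50]$ there is $c>0$ such that the following holds for all large $N$. In the model of \cite{MMS} there are an $\alpha$-reducible market with $N$ agents, $N^2+N+1$ firms and gap $1/(8N)$, and a horizon $T\le2^N$, for which UCB-DMA has $\sum_a\E[R_a(T)]\ge e^{cN}$.
\end{theorem}

For a market with $K$ firms, the bound of \cite{MMS} on this sum is $O(C_H\,NK(1+\Delta^{-2})\log T)$. Theorem~\ref{thm:dma} forces $C_H=e^{\Omega(N)}$ in the worst case. We now turn to upper bounds.

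\begin{theorem}\label{thm:upper}
Suppose that all agents use Random Probing with parameters $\gamma,\Delta$ in an $\alpha$-reducible market with $H$ levels and gap $\Delta$. For all entry times and step lengths, every agent $a$ and every $T\ge2$,
\[
\E[R_a(T)]\le O\big(Nd(\gamma^{-1}+\Delta^{-2})\log T\big)+e^{8\gamma H}\big(2t_*+\poly(N,d,\gamma^{-1},\Delta^{-1})\big).
\]
With $\Delta=1/4$, the algorithm has budget $O(\gamma^{-1}\log n)$.
\end{theorem}

Taking $\gamma=\Theta(1/\kappa)$ shows that the exponent $N/\kappa$ in Corollary~\ref{cor:main} is optimal up to a constant factor, once $\kappa$ exceeds an absolute constant. Taking $\gamma=1/N$ gives a polynomial bound. Thus uncoordinated agents can avoid the exponential, but only by exploring at a rate that grows with the market, even when they are alone. Synchronized agents do not need to do this.

\begin{proposition}\label{prop:sync}
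Consider a synchronous $\alpha$-reducible market with gap $\Delta$ in which each firm has at most $d$ acceptable agents. Under Synchronized Restarts, $\E[R_a(T)]=O(d\Delta^{-2}\log T+\sqrt{Nd})$ for every agent $a$ and every $T\ge2$. With $\Delta=1/4$, the algorithm has budget $O(\log n)$.
\end{proposition}

\paragraph{Sketch of the proof of Theorem~\ref{thm:main}.}
The common order is $1\succ2\succ\dots\succ N$. The firms are $g_1,\dots,g_N$ and $N$ \emph{spare} firms, one of which is called $g_0$. Firm $g_j$, for $j\ge1$, accepts only agents $j$ and $j+1$. Spare firms accept only agent $1$. If $d=2$, the menu of $j$ is $\{g_{j-1},g_j\}$. We set
\[
u_j(g_{j-1})=3/4,\qquad u_j(g_j)=1/2,
\]
and take all other utilities distinct in $[1/8,1/4]$. The stable matching gives $g_{j-1}$ to $j$. We name the $2N$ firms by a uniformly random permutation.

Suppose that unlucky rewards keep agent $1$ at $g_1$ until round $t_0=N^{30}$. Each entrant $j\ge2$ then finds $g_{j-1}$ occupied and settles at $g_j$. When agent $1$ corrects its mistake, the vacancy has to pass through all the other agents. None of them has seen any sign of a competitor, so each is still bound by its budget.

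To make this precise, let $\PP'$ be the law of the true market. Let $\PP$ be the law when $g_0$, like the other spare firms, has utility in $[1/8,1/4]$ for agent $1$. For $j\ge2$, the \emph{reference run} of $j$ is its run in the solitary environment where only $g_j$ is open. It uses the same entry time, step lengths, coins and noise as the actual run. The reference run of agent $1$ is its actual run, which no other agent can affect.

Agent $j$ is \emph{away} when its reference run requests a firm other than $g_j$. A \emph{contact} is a round $t\le T$ in which two agents $j-1$ and $j$ are both away; for $j=2$ we count only rounds $t<t_0$. Put $\tau_1=t_0$. For even $j$, let $\tau_j$ be the first round $t\ge\tau_{j-1}$ in which the reference run of $j$ begins a step at $g_{j-1}$, or $\infty$ if there is none. For odd $j\ge3$, put $\tau_j=\tau_{j-1}$.

\begin{lemma}\label{lem:main}
Under the assumptions of Theorem~\ref{thm:main}:
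\begin{itemize}[leftmargin=32pt]
\item[\textbf{(L1)}] $\PP(\text{there is a contact})\le6/N$.
\item[\textbf{(L2)}] $\PP(\tau_{N-1}\le T)\le e^{-\Omega(N)}$.
\item[\textbf{(L3)}] If there is no contact and $\tau_{N-1}>T$, then agent $N$ is not matched to $g_{N-1}$ in any round up to $T$. This holds whatever agent $1$ does from round $t_0$ on.
\end{itemize}
\end{lemma}

By \textbf{(L1)}, the agents get no chance to signal. By \textbf{(L2)}, the vacancy is slow. The reason is that each even link uses up a constant amount of the common budget, and $B(T)\le N/200$ cannot pay for all of them. Part \textbf{(L3)} transfers this to the actual market. Finally, agent $1$ samples $g_0$ rarely before round $t_0$, so passing from $\PP$ to $\PP'$ costs only a factor of order $e^{-B(t_0)}$.

\begin{remark}
For constant $\kappa$, the regret in Theorem~\ref{thm:main} comes from an event of polynomially small probability. If departures are allowed, the slow chain becomes typical. Under $\PP$, let agent $1$ leave in round $t_0$. The stable partner of agent $N$ then becomes $g_{N-1}$. By Lemma~\ref{lem:main}, with probability $1-o(1)$ the two are not matched by round $T$.
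\end{remark}

\section{Conclusions}\label{sec:conc}

The exponential constant of \cite{MMS} is a property of their algorithm. With staggered entry, noisy clocks and restricted acceptability, it is a property of every algorithm that is order-optimal in isolation. It can be removed by synchronizing the agents, or by exploring at a rate that grows with the market.

Two questions remain. First, Theorem~\ref{thm:main} does not cover markets in which every pair is admissible. There a vacancy is visible to all agents and might serve as a signal. Second, we do not know the best trade-off when $\kappa$ lies between $\sqrt{N/\log N}$ and $N/\log N$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Sections~\ref{app:lemma} and~\ref{app:main} prove the general lower bound. Section~\ref{app:module} analyzes the module of UCB-DMA, and Section~\ref{app:dma} proves Theorem~\ref{thm:dma}. Section~\ref{app:upper} proves the upper bounds.

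\section{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

We work under $\PP$. Given the names, the reference runs are independent runs in solitary environments. In each of them the sequence of requests, indexed by steps, is independent of the step lengths.

Let $S_n$ be the number of rounds between an agent's entry and the start of its $n$th step. Then $S_n-(n-1)$ is binomial with parameters $n-1$ and $1/2$. Hence
\begin{equation}\label{eq:smooth}
S_n\le2(n-1),\qquad \max_t\PP(S_n=t)\le n^{-1/2}.
\end{equation}

\subsection{Proof of (L1)}
Fix the names. Each agent is away in at most $dB(T)\le N^2$ of its first $T$ steps, in expectation. Fix a round $t\in[s_j,T]$. Agent $j-1$ entered at least $N^{12}$ rounds earlier, so its current step has index $n\ge N^{12}/2$. That step began in round $t$ or $t-1$. By \eqref{eq:smooth},
\[
\PP(j-1\text{ is away in round }t)\le N^2\cdot2\sqrt2\,N^{-6}\le3N^{-4}.
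\]
Agent $j$ is away in at most $2N^2$ rounds up to $T$, in expectation. By independence, $j-1$ and $j$ have a contact with probability at most $6N^{-2}$. Summing over $j$ proves the claim. \qed

\subsection{Proof of (L2)}
Let $(f,g)$ be a uniformly random ordered pair of distinct names. Run the algorithm in the solitary environment where only $g$ is open. Its menu is $\{f,g\}$ if $d=2$, and all firms otherwise. For $0\le t<T$, let $\rho(t)$ be the probability that a step at $f$ begins exactly $t$ rounds after entry. Put $\rho(t)=0$ for $t\ge T$.

In expectation, at most $\frac{d}{d-1}B(T)\le N/100$ of the first $T$ steps are at $f$. Together with \eqref{eq:smooth}, this gives
\begin{equation}\label{eq:rho}
\sum_t\rho(t)\le\frac N{100},\qquad \rho(t)\le\frac{N}{\sqrt t}\quad(t\ge1).
\end{equation}
Write $F(t)=\sum_{t'<t}\rho(t')$.

Take an even $j\le N-1$. Condition on the names of $g_1,\dots,g_{j-2}$ and on the reference runs of the even agents before $j$. This determines $\tau=\tau_{j-1}\ge t_0$. The names of $(g_{j-1},g_j)$ are now uniform over the ordered pairs from at least $N+2$ unused names. So each pair is at most four times as likely as it is for $(f,g)$.

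Suppose $\tau\le T$. Let $t'$ be the first round in $(\tau,T]$ with $F(t')-F(\tau)\ge1/16$, or $T+1$ if there is none. By \eqref{eq:rho}, $F(t')-F(\tau)\le1/16+N^{-14}$. Since $s_j\le N^{13}$ and $\tau-s_j\ge N^{30}/2$, the conditional probability that $\tau_j<t'$ is at most
\[
4\sum_{t=\tau}^{t'-1}\rho(t-s_j)\le4\big(F(t')-F(\tau)\big)+4\sum_{t=\tau-s_j}^{\tau-1}\rho(t)\le\frac14+O(1/N)\le\frac12 .
\]

Call $j$ \emph{slow} if $\tau>T$ or $\tau_j\ge t'$. Each of the $\lfloor(N-1)/2\rfloor$ even indices is slow with conditional probability at least $1/2$. By Azuma's inequality, at least $N/5$ of them are slow with probability $1-e^{-\Omega(N)}$. Suppose that this happens and that $\tau_{N-1}\le T$. Then every slow $j$ has $F(\tau_j)-F(\tau_{j-1})\ge1/16$. Hence $\sum_t\rho(t)\ge N/80$, which contradicts \eqref{eq:rho}. \qed

\subsection{Proof of (L3)}
We claim that in every round $t\le T$ with $t<\tau_j$, the actual request and observation of agent $j$ equal those of its reference run. For $j=1$ this is the definition. For $j\ge2$ we use induction on $t$.

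The requests in round $t$ agree because all earlier observations agree. An observation is made only if a step begins in round $t$. In both runs $g_j$ accepts $j$, and every firm other than $g_{j-1}$ and $g_j$ rejects it. So suppose that $j$ begins a step at $g_{j-1}$. Since $t<\tau_j$, the definition of $\tau_j$ gives $t<\tau_{j-1}$. Hence $j-1$ makes its reference request. There is no contact, so this request is $g_{j-1}$. Thus $j$ is rejected, as in its reference run. This proves the claim.

Since $\tau_N\ge\tau_{N-1}>T$, agents $N-1$ and $N$ follow their reference runs up to round $T$. Whenever $N$ requests $g_{N-1}$ it is away, so $N-1$ is at $g_{N-1}$ and $N$ is rejected. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $E$ be the event that there is no contact and $\tau_{N-1}>T$. By \textbf{(L1)} and \textbf{(L2)}, $\PP(E)\ge1/2$.

If $d=2N$, neither $\PP$ nor $E$ depends on which spare firm is $g_0$. For each naming, let $g_0$ be the spare firm that agent $1$ requests least often in its first $t_0$ steps, in expectation under $\PP$. This expectation is at most $dB(t_0)/N=2B(t_0)$. If $d=2$, the same bound follows directly from the budget.

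The event $E$ is determined by the names, the step lengths, the reference runs of agents $2,\dots,N$, and the first $t_0$ steps of agent $1$. The laws of these data under $\PP$ and $\PP'$ differ only through the rewards of agent $1$ at $g_0$. By the chain rule \cite[Lemma~15.1]{LS}, their Kullback--Leibler divergence is at most $2B(t_0)\cdot(5/8)^2/2\le B(t_0)/2$. By data processing,
\[
\PP(E)\log\frac1{\PP'(E)}-\log2\le\frac{B(t_0)}2 .
\]
Hence $\PP'(E)\ge e^{-B(t_0)}/4$.

The stable partner of agent $N$ is its best firm, so its regret is nonnegative in every round. On $E$, by \textbf{(L3)}, it loses at least $1/4$ in each of at least $T/2$ rounds. Its expected regret is therefore at least $Te^{-B(t_0)}/32$. Some fixed naming attains this average. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In the first case $B(T)\le N/200$, and $T\ge2N^{30}$ for large $N$. The bound on $\kappa$ gives $B(N^{30})=30\kappa\log N\le N/(400\kappa)$. In the second case take $T=\lfloor\exp(c'N^{1/r})\rfloor$ for a small constant $c'$, and note that $B(N^{30})=O(\log^rN)$.
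\end{proof}

\section{The Adversarial Module}\label{app:module}

\begin{lemma}\label{lem:module}
Run the module \eqref{eq:module} up to a stopping time of at most $T$ uses. Suppose that at each use $\ell$ is determined before the module's coin is drawn.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\E[\#\text{rejections}]\le6\,\E[\#\text{acceptances}]+(4/\eta)\log(1+T)$.
\item If always $\ell=-1$, then $p\ge3/7$ throughout, and $\E[\#\text{prunes}]\le(5/\eta)\log(1+T)$.
\item Start instead from a reachable state with $L\ge0$ and $x\le1/2$, and let $\ell=1$ always. Then $L\ge0$ and $p\le x$ throughout, $x$ never increases, and after $n\ge1$ uses $\E[x]\le5/(\eta n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\min(x,1-x)$. Since $x'(\xi)=-(x^{-2}+(1-x)^{-2})^{-1}$, we have $w^2/2\le|x'|\le w^2$, and $1/w$ is $1$-Lipschitz in $\xi$. Since $\Lambda<1/7$, we have $p\ge\frac67x$ and $1-p\ge\frac67(1-x)$.

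Let $\zeta$ be the increment of $\xi$ in one use. Conditionally on the past and on $\ell$, \eqref{eq:module} gives
\[
\E\zeta=\frac{\eta\ell}2,\qquad \E|\zeta|\le1,\qquad \E\zeta^2\le\frac{3\eta^2}{2w},\qquad |\zeta|\le\frac1{40w}.
\]
By the last bound, $w$ stays within a factor $[40/41,40/39]$ of its value along the increment.

(a) Let $\Phi(\xi)=\int_0^\xi x$. By Taylor's theorem, the expected increment of $\Phi$ is at least $\eta\ell x/2-\eta^2w$. This is at least $\eta x/4$ if $\ell=1$, and at least $-\eta x$ if $\ell=-1$. Also $\Phi(\xi)\le\log(1+|\xi|)$, so by Jensen's inequality $\E\Phi\le\log(1+T)$ at the stopping time. Summing over uses,
\[
\E\sum x\mathbf 1\{\ell=1\}\le4\,\E\sum x\mathbf 1\{\ell=-1\}+\frac4\eta\log(1+T).
\]
The expectation on the right is at most $\frac76\E[\#\text{acceptances}]$. Moreover $p\le x$ unless the previous use was an acceptance. So $\E[\#\text{rejections}]$ exceeds the left side by at most $\E[\#\text{acceptances}]$.

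(b) Here $L\le0$ and $\zeta\le0$ always. So $x\ge1/2$ and $p\ge3/7$. The argument of (a), applied to $\int_\xi^0(1-x)$, gives $\E\sum(1-x)\le(4/\eta)\log(1+T)$. Finally, $1-p\le1-x+\frac17\mathbf 1\{\text{the previous use was a prune}\}$. Summing and rearranging gives the bound.

(c) Here $L\ge0$ and $\zeta\ge0$ always, and no use is an acceptance. This gives the pathwise claims. One use decreases $x$ by at least $\frac12(\frac{40}{41}x)^2\zeta$, which is at least $\eta x^2/5$ in conditional expectation. By Jensen's inequality, $y_n=\E[x]$ satisfies $y_{n+1}\le y_n-\eta y_n^2/5$. Hence $1/y_{n+1}\ge1/y_n+\eta/5$.
\end{proof}

In a market, $\ell$ is determined by the other agents' requests. Their coins are independent of the module's coin, so the lemma applies to every module.

\section{Proof of Theorem~\ref{thm:dma}}\label{app:dma}

We build two markets and show that one of them has exponential regret. Constants in $O(\cdot)$ may depend on $\eta$, and $o(1)$ refers to $N\to\infty$.

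\subsection{The two markets}

The firms are $g_0,\dots,g_N$, together with $N$ \emph{private} firms for each agent. Let $\delta=1/(8N)$. In the market $\M$ rewards have no noise, and
\[
u_j(g_j)=\tfrac12,\qquad u_j(g_0)=0,\qquad u_j(g_{j-1})=\tfrac12+\delta\ \text{ for }j\ge2 .
\]
All other utilities are distinct numbers in $(0,1/4]$. The largest of them are those of agents for their own private firms.

Order the pairs that do not involve $g_0$ as follows. First come $(1,g_1),(2,g_1),(2,g_2),(3,g_2),\dots,(N,g_N)$. The other pairs follow in decreasing order of utility. This order agrees with the agents' preferences, and every firm other than $g_0$ ranks the agents by it. Firm $g_0$ ranks agent $1$ first. In particular, $g_j$ and the private firms of $j$ always accept $j$.

In any sub-market with a firm other than $g_0$, the earliest pair is a fixed pair. A sub-market whose only firm is $g_0$ also has one. So $\M$ is $\alpha$-reducible, and $f_j^*=g_j$.

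The market $\M'$ differs only in that the rewards of agent $1$ at $g_0$ are Bernoulli with mean $1/2+\delta$. Now $(1,g_0)$ is a fixed pair of every sub-market that contains it, and the other sub-markets are unchanged. So $\M'$ is $\alpha$-reducible, with $f_j^*=g_{j-1}$. Both markets have gap $\delta$.

In this section, agent $j$ is \emph{away} if it actually requests a firm other than $g_j$. Let $A_j(t)$ count these rounds up to round $t$.

\begin{lemma}\label{lem:away}
Let $t\ge2$, and suppose that the rewards of agent $j$ up to round $t$ are those of $\M$. Then each firm $f$ with $u_j(f)\le1/4$ has $\E[M_{j,f}(t)]=O(\log t)$. If $j\ge2$, every stopping time $\sigma\le t$ satisfies
\[
\E[A_j(\sigma)]=O\big(N^2\log t+\E[M_{j,g_{j-1}}(\sigma)]\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:module}(b), $j$ prunes $g_j$ in $O(\log t)$ rounds in expectation. These include all its fallbacks. In any other round, a match with $f$ requires the index of $f$ to be at least that of $g_j$, and so at least $1/2$. This forces $M_{j,f}\le32\log(1+t\log^2t)$, which proves the first claim. In an away round there is a fallback, or a request by the module of a firm other than $g_j$. Applying Lemma~\ref{lem:module}(a) to these $O(N^2)$ modules proves the second claim.
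\end{proof}

\subsection{Reduction to a slow chain}

Put
\[
D=2560/\eta,\qquad T=\big\lfloor(1+\tfrac1{8D})^{N/9}\big\rfloor\le2^{N/2},\qquad Q=T^\theta,\qquad W=\lceil Q^4\rceil .
\]
The constant $\theta\in(0,1/10]$ is fixed at the end of this subsection.

Consider a round of $\M$ in which some agent is away. The away agent of smallest index is rejected or receives at most $1/4$. Every other agent gains at most $\delta$. So the total regret in this round is at least $1/8$. In all other rounds it is zero.

Let $q_t$ be the probability that some agent is away in round $t$ of $\M$. If $\sum_{t\le T}q_t>Q$, the theorem holds for $\M$. So assume
\begin{equation}\label{eq:Q}
\sum_{t\le T}q_t\le Q.
\end{equation}
Let $t_1=6W$. In the \emph{hybrid process}, rewards are those of $\M$ before round $t_1$, and those of $\M'$ from then on. Let $E$ be the event that agent $N$ is not matched to $g_{N-1}$ in any round of $[t_1,T]$.

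\begin{lemma}\label{lem:hybrid}
Under \eqref{eq:Q}, the event $E$ has probability $1-o(1)$ in the hybrid process.
\end{lemma}

We first deduce the theorem. Let $S$ be the number of matches of agent $1$ with $g_0$ before round $t_1$. In the hybrid process, $\E[S]=O(\log Q)$ by Lemma~\ref{lem:away}. In $\M'$, each of these rewards is zero with probability $1/2-\delta\ge1/3$. So the probability of $E$ in $\M'$ is at least the hybrid expectation of $\mathbf 1_E3^{-S}$. By Jensen's inequality conditionally on $E$, this is at least $\frac12\,3^{-2\E[S]}\ge Q^{-C}$, where $C\ge5$ depends only on $\eta$.

Take $\theta=1/(2C)$. In $\M'$ every stable partner is the agent's best firm, so all regrets are nonnegative. On $E$, agent $N$ loses at least $\delta$ in each of at least $T/2$ rounds. The total expected regret is therefore at least $\sqrt T/(16N)$. This proves Theorem~\ref{thm:dma}. \qed

\subsection{Proof of Lemma~\ref{lem:hybrid}}

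For $j\ge2$, call the module of agent $j$ for $g_{j-1}$ its \emph{upper module}. Consider the condition
\begin{equation}\label{eq:order}
M_{j,g_j}\ge\max(1,M_{j,g_{j-1}}).
\end{equation}
Under \eqref{eq:order}, $g_{j-1}$ has a strictly higher index than $g_j$. So $j$ can request $g_j$ only after its upper module has pruned. In particular, $j$ is away with conditional probability at least the value $p$ of that module.

\paragraph{Step 1: a settled state.}
By \eqref{eq:Q} there is $t_0\in(W,2W]$ with $q_{t_0-1}+q_{t_0}\le2Q/W$. Let $G$ be the event that, at the start of round $t_0$, every $j\ge2$ satisfies \eqref{eq:order} and its upper module has $L=0$ and $x\le Q^{-2}$.

Except with probability $4Q/W$, at most $W/4$ rounds before $t_0$ have an away agent. In that case \eqref{eq:order} holds in rounds $t_0-1$ and $t_0$. If in addition nobody is away in round $t_0-1$, all upper modules have $L=0$. If one of them has $x>Q^{-2}$, then somebody is away in round $t_0$ with conditional probability at least $\frac67Q^{-2}$. Hence
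\[
\PP(G^c)\le4Q/W+q_{t_0-1}+\tfrac76Q^2q_{t_0}=o(1).
\]

\paragraph{Step 2: no shortcuts.}
Put $\tau_1=t_1$. For $j\ge2$, let $\tau_j$ be the first round $t\ge\tau_{j-1}$ in which $j$ requests $g_{j-1}$. A \emph{shortcut} is a round $t\in[t_0,T]$ in which
\begin{itemize}[leftmargin=*]
\item some agent makes a fallback, or
\item for some $j\ge2$ with $t<\tau_{j-1}$, the upper module of $j$ makes a request while $j-1$ is away.
\end{itemize}
On $G$, let $\sigma$ be the first shortcut, or $T$ if there is none. Off $G$, let $\sigma=t_0-1$. Write $\sigma_j=\min(\sigma,\tau_j)$.

Every request of $j\ge2$ to $g_{j-1}$ in $[t_0,\sigma_j)$ is rejected. By Lemma~\ref{lem:module}(c), at the start of each round in $[t_0,\sigma_j]$, condition \eqref{eq:order} holds and the upper module has $L\ge0$ and $p\le x\le Q^{-2}$. Also $\E[M_{j,g_{j-1}}(\sigma_j)]\le Q+1$ by \eqref{eq:Q}. Lemma~\ref{lem:away} now gives
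\begin{equation}\label{eq:A}
\E[A_j(\sigma_j)]=O(Q).
\end{equation}
For $j=1$, this follows directly from \eqref{eq:Q}.

A fallback requires the agent to prune its $N$ private firms. By Lemma~\ref{lem:module}(b), its conditional probability is at most $(4/7)^N$ in each round. Different agents draw independent coins in each round. So the probability that $G$ holds and a shortcut occurs is at most
\[
NT(4/7)^N+Q^{-2}\sum_{j=2}^N\E[A_{j-1}(\sigma_{j-1})]=o(1).
\]
By \eqref{eq:A} and Markov's inequality, we also have $A_j(\sigma_j)\le Q^2$ for all $j$, with probability $1-o(1)$.

\paragraph{Step 3: most upper modules request rarely.}
From round $t_0$ on, give each upper module its own sequence of coins, indexed by uses. On $G$, let $x_j(n)$ be the value of $x$ after $n$ uses of these coins if every request were rejected. Given the state at $t_0$, these sequences are independent over $j$.

Call $(j,k)$ \emph{bad} if $x_j(2^{k-1})>D2^{-k}$. By Lemma~\ref{lem:module}(c), this has probability at most $10/(\eta D)=2^{-8}$. There are at most $4^N$ nondecreasing sequences $k_2,\dots,k_{N-1}$ in $\{1,\dots,N\}$. The probability that one of them has at least $N/2$ bad pairs $(j,k_j)$ is therefore at most $4^N\cdot2^N\cdot2^{-4N}=o(1)$.

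Call $j\in\{2,\dots,N-1\}$ \emph{quiet} if $\tau_{j-1}\le T$ and, at the start of round $\tau_{j-1}$, its upper module has $L\ge0$ and $x\le2D/\tau_{j-1}$. Suppose that none of the exceptional events above occurs and that $\tau_{N-1}\le T$. Choose $k_j$ with $2^{k_j}\le\tau_{j-1}<2^{k_j+1}$.

The upper module of $j$ is used in every round of $[t_0,\tau_{j-1})$ in which $j$ is not away. There are at least
\[
\tau_{j-1}-2W-Q^2\ge\tau_{j-1}/2\ge2^{k_j-1}
\]
such rounds. Since $x_j(\cdot)$ is nonincreasing, $j$ is quiet unless $(j,k_j)$ is bad. So at least $N/3$ agents are quiet.

\paragraph{Step 4: the delays multiply.}
Within each round, reveal the agents' coins in increasing order of index. When $\tau_{j-1}$ is determined, it is known whether $j$ is quiet, and the coins of $j$ for that round are still fresh.

Let $j$ be quiet. Until it requests $g_{j-1}$, its upper module only prunes, so $x$ does not increase and $p\le x$. Its probability of requesting $g_{j-1}$ is thus at most $2D/\tau_{j-1}+(4/7)^N$ per round. A union bound over $\lceil\tau_{j-1}/(8D)\rceil$ rounds shows that
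\begin{equation}\label{eq:grow}
\tau_j\ge\big(1+\tfrac1{8D}\big)\tau_{j-1}
\end{equation}
with conditional probability at least $3/4-o(1)\ge1/2$.

By Azuma's inequality, it has probability $o(1)$ that at least $N/3$ agents are quiet but fewer than $N/8$ of them satisfy \eqref{eq:grow}. If $N/8$ of them satisfy \eqref{eq:grow}, then $\tau_{N-1}>T$. Combining this with Step 3, we conclude that with probability $1-o(1)$ there is no shortcut and $\tau_{N-1}>T$. In that case every request of agent $N$ to $g_{N-1}$ in $[t_0,T]$ is rejected. \qed

\section{Proofs of the upper bounds}\label{app:upper}

An unmatched agent has nonpositive regret, so we consider only matched agents.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Counting probes.}
Through epoch $k$, an agent probes each firm at most $4k+m_k$ times. It begins $O(\gamma^{-1}\log t)$ epochs by round $t\ge2$. So in every run, the number of rounds up to $t$ in which some agent is probing is at most
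\[
Z(t)=O\big(Nd(\gamma^{-1}+\Delta^{-2})\log t\big).
\]

\paragraph{Epoch lengths.}
Let $n_k=\sum_{i<k}L_i$. Summing the geometric series gives $\gamma n_{k+1}/4\le L_k\le\gamma n_k+3$. So an epoch in progress in a round $s\ge\max(2t_*,3/\gamma)$ has
\begin{equation}\label{eq:len}
\gamma s/16\le L_k\le2\gamma s,
\end{equation}
and the next epoch begins by round $(1+4\gamma)s$.

\paragraph{Failures are rare.}
Fix $t$, put $v_0=\lfloor te^{-8\gamma H}\rfloor$, and suppose $v_0\ge\max(2t_*,3/\gamma)$. A probe is \emph{disturbed} if another agent is probing in its first round. Consider an epoch $k$ of some agent that lies within $[v_0,t]$. It \emph{fails} if one of the following holds:
\begin{itemize}[leftmargin=*]
\item it is too short to contain probes;
\item two of its probes of the same firm are disturbed;
\item for some firm, the mean of the first $m_k$ probe rewards has error at least $\Delta/2$.
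\end{itemize}

Condition on the history before a slot and on all randomness except the position of the probe in that slot. Compare the actual run with the run in which the agent stays home during the slot. The other agents behave identically in the two runs, up to and including the first round of the probe. The second run has at most $Z(t)$ probing rounds. So the probe is disturbed with conditional probability at most $Z(t)$ divided by the slot length, which is at most $2d(m_k+1)Z(t)/L_k$.

Each estimate has error at least $\Delta/2$ with probability at most $2e^{-m_k\Delta^2/8}\le L_k^{-2}$. The epoch therefore fails with probability at most
\[
d\Big(\frac{2d(m_k+1)^2Z(t)}{L_k}\Big)^2+\frac d{L_k^2}.
\]
For an epoch that is too short, this expression exceeds $1$, so it covers that case too. By \eqref{eq:len} and a union bound over agents and epochs,
\begin{equation}\label{eq:fail}
\PP\big(\text{some epoch within }[v_0,t]\text{ fails}\big)\le\poly(N,d,\gamma^{-1},\Delta^{-1})\,\frac{\log^7t}{v_0^2}.
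\end{equation}

\paragraph{Induction on levels.}
Suppose that no such epoch fails. Put $v_i=\lfloor(1+4\gamma)^2v_{i-1}\rfloor$, so that $v_H\le t$. We claim that each agent $a$ of level $i$ has home $f_a^*$ throughout $[v_i,t]$.

Consider an epoch of $a$ within $[v_{i-1},t]$. By induction, all agents of earlier levels have their stable partners as homes. By \textbf{(P1)} and \textbf{(P2)}, $f_a^*$ accepts every undisturbed probe, and every better firm rejects every undisturbed probe. Inadmissible firms always reject. So $f_a^*$ is approved, and every other approved firm is worse by at least $\Delta$. The estimates are accurate, so the next home is $f_a^*$. By \eqref{eq:len}, the first epoch of $a$ that begins after round $v_{i-1}$ ends before round $v_i$. This proves the claim.

If all these homes are correct in round $t$ and nobody is probing, then by \textbf{(P1)} every matched agent gets its stable partner. Probing rounds contribute at most $Z(T)$ to the regret. Rounds with $v_0<\max(2t_*,3/\gamma)$ contribute at most $e^{8\gamma H}(2t_*+3/\gamma+1)$. Each value of $v_0$ arises from at most $2e^{8\gamma H}$ rounds, and $\log t\le\log(v_0+1)+8N$. So \eqref{eq:fail} sums over $t$ to at most $e^{8\gamma H}\poly(N,d,\gamma^{-1},\Delta^{-1})$. This proves the regret bound.

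\paragraph{The budget.}
Let $\Delta=1/4$ and consider $n$ steps in a solitary environment. We may assume $n>d$, since otherwise the bound is trivial. There are $O(d\gamma^{-1}\log n)$ probes. The epochs that are too short, together with their successors, contain $O(d\gamma^{-1}\log d)$ steps. Every other epoch $k$ that contains probes approves exactly the open firms. It selects a wrong home with probability at most $d/L_k^2$, at a cost of at most $L_{k+1}\le2L_k$ steps. These expected costs sum to at most $2d/\gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:sync}}

In each exploration round, an admissible pair is matched with probability at least $d^{-1}(1-1/d)^{d-1}\ge1/(ed)$. This is independent across rounds and independent of the noise. Let $S$ be the number of samples of the pair after $k$ exploration periods. Its estimate is missing, or has error at least $\Delta/2$, with probability at most
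\[
2\,\E\big[e^{-S\Delta^2/8}\big]\le2\exp\Big(-\frac{kq\Delta^2}{16ed}\Big)\le2\cdot4^{-k}.
\]

Suppose that this happens for none of the at most $Nd$ admissible pairs. Then every matched agent places its stable partner before all worse admissible firms. By \textbf{(P1)} and induction on levels, no matched agent is rejected by its stable partner during deferred acceptance. So it has positive regret only in the at most $d$ rounds in which it is rejected. Hence
\[
\E[R_a(T)]\le(q+d)(1+\log_2T)+\sum_k2^k\min\big(1,2Nd\,4^{-k}\big)=O\big(d\Delta^{-2}\log T+\sqrt{Nd}\big).
\]
A solitary environment is a market with $N=1$ and gap $1/4$, in which each wrong step costs at least $1/4$. This gives the budget. \qed

\end{document}
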